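# Two-level system with noise at finite $N$: when is the Blue's function exact?

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the effective Hamiltonian $H-i(\gamma/N)VV^\dagger$, where $H$ is a fixed non-scalar Hermitian $N\times N$ matrix and $V$ is a complex Gaussian $N\times M$ matrix. If $M$ is Poisson distributed, we show that the mean density of resonances at every finite $N$ equals the large-$N$ Blue's function density, averaged over independent exponential weights of the levels. A companion identity gives the mean Petermann factor. We then take a fixed $M$ and level multiplicities proportional to $N$, and consider points in the bulk of the spectrum. For two levels, the large-$N$ formulas for the density and the Petermann factor have exponentially small errors. For three or more levels, the density has a correction of relative order $N^{-2}$, which is nonzero at almost every bulk point.

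## 1. Introduction

A quantum system whose $N$ bound states decay into $M$ channels is described by a non-Hermitian effective Hamiltonian. Its eigenvalues give the energies and widths of the resonances. The non-orthogonality of its eigenvectors is measured by the Petermann factors. For random couplings and $N,M\to\infty$, such spectra can be computed from the addition law of free probability, in the form given to it by Zee [1] and extended to non-Hermitian matrices by Janik et al. [2].

Gudowska-Nowak, Papp and Brickmann [3] applied this Blue's function method to two degenerate levels coupled to Gaussian channels. They found a rational density, in good agreement with simulations at $N=100$ and $N=400$. Lehner, Nica, Szpojankowski and Zhong [4] have since computed the corresponding Brown measure rigorously for a wide class of Hermitian parts. Janik et al. [5] argued, by large-$N$ factorization, that the off-diagonal entries of the same Green's function give the mean Petermann factor.

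These results concern $N=\infty$. Finite-$N$ formulas are known for a Gaussian random Hermitian part [6], and for a fixed matrix plus Ginibre noise [7, 8, 9]. We are not aware of any for the model of [3] at general $N$ and $M$. We therefore ask how much of the finite system the Blue's function knows, and how large the error in the formula of [3] is.

In section 2 we solve the addition law when the levels carry arbitrary positive weights.

In section 3 we show that an average of this solution over random weights is the exact finite-$N$ density, for any non-scalar $H$ and a Poisson number of channels. The simplest precedent is the Ginibre ensemble. Its density and mean self-overlap [10] can be written as $\pi^{-1}\mathbb P(G>|z|^2)$ and $\pi^{-1}\mathbb E(G-|z|^2)_+$, with $G$ Gamma distributed of shape $N$. Poisson sums of rank-one matrices were used as asymptotic models of free laws in [11].

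In section 4 we return to a fixed number of channels, proportional to $N$, in the bulk of the spectrum.

In section 5 we find that the formula of [3] has no bulk correction at any order in $1/N$. Among systems with a fixed number of macroscopically degenerate levels, only the two-level system has this property.

## 2. Addition law with weighted levels

Let $H={\rm diag}(h_1,\dots,h_N)$ be real and not a multiple of the identity. Let $V$ be an $N\times M$ matrix of independent standard complex Gaussians, and put $\sigma=\gamma/N$ with $\gamma>0$. We work with
$$X=H+i\sigma VV^\dagger ,\tag{1}$$
which has the law of the complex conjugate of the effective Hamiltonian. An eigenvalue $z=x+iy$ of $X$ represents the resonance $x-iy$. We write
$$\mathcal S=\{\min h_j<x<\max h_j,\ y>0\},\qquad \tau=\sigma y,\qquad \xi_j=h_j-x .$$

A simple eigenvalue $z_a$ has a unit right eigenvector $u_a$ and a left eigenvector $l_a$ with $l_a^\dagger u_a=1$. Its Petermann factor is $K_a=\|l_a\|^2$. With $w(u)=(|u_1|^2,\dots,|u_N|^2)$, define
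$$\rho^f_M(z)=\Big\langle\sum_a f(w(u_a))\,\delta^{(2)}(z-z_a)\Big\rangle,\qquad O_M(z)=\Big\langle\sum_aK_a\,\delta^{(2)}(z-z_a)\Big\rangle .\tag{2}$$
The sums run over non-real eigenvalues, and brackets denote Gaussian averages. We put $\rho_M=\rho_M^1$ and $\omega_M=O_M-\rho_M$. These densities are not divided by $N$.

Now give level $j$ a weight $g_j>0$, and replace $M$ by a real number $\lambda>0$. The addition law becomes
$$\mathcal G=\sum_j g_j(\mathcal Q-h_j)^{-1},\qquad \mathcal Q=\mathcal Z-\lambda(\Gamma^{-1}-\mathcal G)^{-1},\tag{3}$$
where $\mathcal Z={\rm diag}(z,\bar z)$ and $\Gamma={\rm diag}(i\sigma,-i\sigma)$. For $g=\mathbf 1=(1,\dots,1)$, $\lambda=M$ and two equally degenerate levels, this is the equation of [3] for $\mathcal G/N$. We look for non-holomorphic solutions
$$\mathcal Q=\begin{pmatrix}p&\zeta\\-\bar\zeta&\bar p\end{pmatrix},\qquad \beta=|\zeta|^2>0 .\tag{4}$$

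Put $q=q_1+iq_2=p-z$, $s=|q|^2+\beta$ and $d_j=|p-h_j|^2+\beta$. Then
$$d_j=\xi_j^2+\kappa\xi_j+\alpha,\qquad \kappa=-2q_1,\qquad \alpha=s+y^2+2yq_2 .\tag{5}$$
Equation (3) reads $\Gamma^{-1}-\sum_jg_j(\mathcal Q^\dagger-h_j)/d_j=\lambda(\mathcal Z-\mathcal Q)^\dagger/s$. Comparing entries shows that it is equivalent to
$$s=\lambda\tau,\qquad \sum_jw_j=1,\qquad \sum_jw_j\xi_j=0,\qquad\text{where } w_j=\frac{\tau g_j}{d_j}.\tag{6}$$

The last two conditions say that $(\alpha,\kappa)$ is a critical point of the strictly concave function
$$L_g(\alpha,\kappa)=\sum_jg_j\log d_j-\frac{\alpha}{\tau}\tag{7}$$
on the convex set where all $d_j>0$. For $z\in\mathcal S$, choose $w_j^0>0$ with $\sum w^0_j=1$ and $\sum w_j^0\xi_j=0$. Up to a constant, $L_g=\sum_j(g_j\log d_j-w^0_jd_j/\tau)$, which tends to $-\infty$ at the boundary and at infinity.

Hence there is a unique maximizer. It is real-analytic in $(z,g)$ and independent of $\lambda$. Call the maximum $\Psi(z;g)$. By (5), a solution (4) exists exactly when
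$$\beta(z;g,\lambda)=\lambda\tau-\frac{\kappa^2}{4}-\frac{(\alpha-y^2-\lambda\tau)^2}{4y^2}\tag{8}$$
is positive. We call the open set $\{\beta>0\}\subset\mathcal S$ the *bulk*.

The bulk is never empty. To see this, choose $p$ with $\sum g_j/(p-h_j)=1/(i\sigma)$, and define $\mathcal G$ by the first equation in (3). Then $\det(\Gamma^{-1}-\mathcal G)-\lambda\sum g_j/d_j$ is negative for small $\beta$ and positive for large $\beta$. Where it vanishes, $\mathcal Q+\lambda(\Gamma^{-1}-\mathcal G)^{-1}$ is diagonal and can serve as $\mathcal Z$.

The large-$N$ prescriptions of [3] and [5] are
$$\varrho_B=\frac1\pi\partial_{\bar z}\mathcal G_{11},\qquad O_B=-\frac1\pi\mathcal G_{12}\mathcal G_{21}=\frac{\beta}{\pi\tau^2}\tag{9}$$
in the bulk. We set both to zero elsewhere. Up to normalization, $\varrho_B$ is the density found in [4], although we shall not use this fact.

To differentiate $\Psi$, hold fixed the monic quadratic $d(h)$ with $d(h_j)=d_j$, so that the last term of (7) is $-d(x)/\sigma y$. This gives
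$$\Psi_x=-\kappa/\tau,\qquad \Psi_y=\alpha/\tau y.\tag{10}$$
Therefore $\mathcal G_{11}=(\bar p-x)/\tau=\partial_z(\Psi+y/\sigma-\lambda\log y)$.

The Hessian of $L_g$ is $-T/\tau$, where
$$T=\begin{pmatrix}T_0&T_1\\T_1&T_2\end{pmatrix},\qquad T_l=\sum_j\frac{w_j\xi_j^l}{d_j}.$$
The $x$- and $y$-derivatives of its gradient are $(0,-1/\tau)$ and $(1/\tau y,0)$. At fixed $d(h)$, the Laplacian $\Delta=\partial_x^2+\partial_y^2$ of $L_g$ is $-2/\tau-2\alpha/\tau y^2$. Implicit differentiation now yields
$$\varrho_B=\frac1{4\pi}\Big(\Delta\Psi+\frac\lambda{y^2}\Big)=\frac1{4\pi\tau}\Big(\vartheta+\frac{T_0+T_2/y^2}{\det T}\Big),\tag{11}$$
where
$$\vartheta=\frac{s-2\alpha}{y^2}-2=-\frac{|p-\bar z|^2+\beta}{y^2}.$$

## 3. Dissipative system of finite size

We now compute (2) without approximation. The first step is a partial Schur decomposition [12], in the Kac–Rice form advocated in [9]. The second is a version of the familiar duality for averaged characteristic polynomials. The last two steps identify the result with (11).

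**• Counting eigenvectors.**

For a unit vector $u$, taken modulo phase, put $z=u^\dagger Xu$. Then $x=u^\dagger Hu$ and $y=\sigma\|V^\dagger u\|^2$. The eigenvectors with non-real eigenvalues are the zeros of $\Phi=(X-z)u\in u^\perp$ at which $V^\dagger u\neq0$.

Let $P$ project onto $u^\perp$, let $X'$ be the compression of $X$ to $u^\perp$, and put $k=(H-x)u\in u^\perp$. For fixed $u$, the variable $y/\sigma$ is Gamma distributed with shape $M$. The matrix $PV$ is independent of $V^\dagger u$. Split it into its column $v$ along the direction of $V^\dagger u$ and an $(N-1)\times(M-1)$ remainder $W$. These are independent standard Gaussians, and
$$\Phi=k+i\sqrt\tau\,v,\qquad X'=PHP+i\sigma(vv^\dagger+WW^\dagger).$$
Given $y$, the density of $\Phi$ at zero is $(\pi\tau)^{1-N}e^{-\|k\|^2/\tau}$. At a zero,
$$X'=A+i\sigma WW^\dagger,\qquad A=PHP+\frac iy\,kk^\dagger ,\tag{12}$$
and the derivative of $\Phi$ in $u$ is $X'-z$.

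Since $\Phi$ is a submersion in $V$, its zero set in the pairs $(u,V)$ is a smooth manifold. By Sard's theorem, the non-real eigenvalues are almost surely simple. The coarea formula for the two projections of this manifold gives the Kac–Rice formula, with Jacobian $|\det(X'-z)|^2$.

The integrand depends on $u$ only through $w=w(u)$. The volume element of projective space pushes forward to $\pi^{N-1}dx\,d_xw$, where
$$d_xw=\delta\Big(1-\sum w_j\Big)\,\delta\Big(\sum w_j\xi_j\Big)\,d^Nw,\qquad w_j\ge0 .$$
Thus the non-real eigenvalues lie almost surely in $\mathcal S$, and for $M\geq1$
$$\rho_M^f(z)=\frac{\tau^{1-N}y^{M-1}}{\sigma^M(M-1)!}\int d_xw\,f(w)\,e^{-(y^2+\|k\|^2)/\tau}\,\big\langle|\det(z-X')|^2\big\rangle .\tag{13}$$

Because $X+X^\dagger=2H$, the first row of $X$ in the decomposition $\mathbb Cu\oplus u^\perp$ is $(z,2k^\dagger)$. The left eigenvector is then $(1,2k^\dagger(z-X')^{-1})$, and
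$$\det\big[(z-X')^\dagger(z-X')+t\,kk^\dagger\big]=|\det(z-X')|^2\Big(1+\frac t4(K-1)\Big).\tag{14}$$
Inserting (14) in the bracket of (13), with $f=1$, gives $\rho_M+t\omega_M/4$. We use these formulas to define the densities pointwise.

**• Summing over the number of channels.**

Let $Y$ be a $2\times2$ matrix of variables, and put
$$\mathcal F(Y)=\det(Y\otimes1+\mathcal C),\qquad \mathcal C=\begin{pmatrix}-A&1\\-t\,kk^\dagger&-A^\dagger\end{pmatrix}.$$
The determinant (14) equals $\det(\mathcal Z\otimes 1+\mathcal C-\Gamma\otimes WW^\dagger)$. Let $D_l$ be its average when $W$ has $l$ columns. For a single Gaussian column $v$, and any matrix $\mathcal C$,
$$\big\langle\det(Y\otimes1+\mathcal C-\Gamma\otimes vv^\dagger)\big\rangle=\big[(1-i\sigma\partial_{11})(1+i\sigma\partial_{22})-\sigma^2\partial_{12}\partial_{21}\big]\mathcal F,\tag{15}$$
where $\partial_{ab}=\partial/\partial Y_{ab}$.

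To prove (15), let $R_{ab}$ be the blocks of $(Y\otimes1+\mathcal C)^{-1}$. The left side is $\mathcal F\,\langle\det(1-\Gamma[v^\dagger R_{ab}v])\rangle$. The terms linear in $\sigma$ agree because $\partial_{aa}\mathcal F=\mathcal F\,{\rm tr}R_{aa}$. By Wick's theorem on the left and direct differentiation on the right, both quadratic terms equal
$$\sigma^2\mathcal F\,\big({\rm tr}R_{11}\,{\rm tr}R_{22}+{\rm tr}R_{11}R_{22}-{\rm tr}R_{12}\,{\rm tr}R_{21}-{\rm tr}R_{12}R_{21}\big).$$

On matrices $Y=\mathcal Q$ of the form (4), the operator in (15) is $\sigma^2e^{2q_2/\sigma}(\Delta_4/4)e^{-2q_2/\sigma}$, where $\Delta_4$ is the Laplacian in $(q,\zeta)\in\mathbb R^4$. Applying it $l$ times and setting $q=\zeta=0$ gives $D_l$.

By Pizzetti's formula, the mean of an entire function $\varphi$ over the sphere $|q|^2+|\zeta|^2=s$ is $\sum_l\frac{s^l}{l!(l+1)!}(\Delta_4/4)^l\varphi(0)$. On this sphere, $q$ is uniform in a disc and the phase of $\zeta$ is uniform. Hence
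$$\sum_{l\ge0}\frac{s^{l+1}D_l}{\sigma^{2l}\,l!\,(l+1)!}=\frac1\pi\int_{|q|^2<s}e^{-2q_2/\sigma}\,\mathcal F_{\rm av}\,d^2q ,\tag{16}$$
where $\mathcal F_{\rm av}$ is the average of $\mathcal F(\mathcal Q)$ over the phase of $\zeta$, at $\beta=s-|q|^2$.

**• The remaining determinant.**

Let $D={\rm diag}(d_j)$ and $\Lambda=1+iuk^\dagger/y$. Then $\det\Lambda=1$ and $k^\dagger\Lambda=k^\dagger$. For $a\in u^\perp$, (12) gives the orthogonal decompositions
$$\Lambda a=a+\frac{i\,k^\dagger a}{y}\,u,\qquad (p-H)\Lambda a=(p-A)a+\frac{i\,k^\dagger a}{y}(p-\bar z)\,u .$$
Taking norms, we see that $(p-A)^\dagger(p-A)+\beta+tkk^\dagger$ is the compression to $u^\perp$ of $\Lambda^\dagger\big(D+(\vartheta+t)kk^\dagger\big)\Lambda$.

The determinant of the compression of a matrix $E$ is the coefficient of $\mu$ in $\det(E+\mu uu^\dagger)$. We therefore need the coefficient of $\mu$ in
$$\det\big(D+(\vartheta+t)kk^\dagger+\mu bb^\dagger\big),\qquad b=(\Lambda^\dagger)^{-1}u=u+ik/y .$$
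This is a rank-two perturbation of $D$, with
$$k^\dagger D^{-1}k=T_2,\qquad b^\dagger D^{-1}b=T_0+T_2/y^2,\qquad |b^\dagger D^{-1}k|^2=T_1^2+T_2^2/y^2 .$$
It follows that
$$\det\big[(p-A)^\dagger(p-A)+\beta+tkk^\dagger\big]=F+tJ,\tag{17}$$
where
$$\begin{aligned}
J&=\det D\,\det T=\sum_{i<j}w_iw_j(h_i-h_j)^2\prod_{l\ne i,j}d_l,\\
F&=\vartheta J+\sum_iw_i\Big(1+\frac{\xi_i^2}{y^2}\Big)\prod_{l\neq i}d_l .
\end{aligned}\tag{18}$$
Note that $F/J$ is exactly the last bracket in (11).

The determinant $\mathcal F(\mathcal Q)$ is the polynomial (17) with $\beta$ replaced by $\beta+\bar\zeta$ and $t$ by $t(1+\zeta)$. Its phase average is therefore
$$\mathcal F_{\rm av}=F+t\,\partial_\beta(\beta J).$$

Now set $s=\lambda\tau$ and insert (16) in (13). The exponents combine through $\sum w_jd_j=\|k\|^2+\alpha$. The derivative $\partial_\beta$ can be taken outside the $q$-integral as $\partial_s=\tau^{-1}\partial_\lambda$, because $\beta J$ vanishes on the boundary of the disc. Integrating the coefficient of $t$ once in $\lambda$, we obtain
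$$\sum_M\frac{\lambda^M}{M!}\rho_M^f=\mathcal I[fF],\qquad \sum_M\frac{\lambda^{M+1}}{(M+1)!}\,\omega_M=\mathcal I\Big[\frac{4\beta J}{\tau}\Big],\tag{19}$$
where
$$\mathcal I[\Xi]=\frac{e^\lambda}{\pi\sigma\tau^N}\int d_xw\int_{|q|^2<s}d^2q\;e^{-\sum_jw_jd_j/\tau}\,\Xi .\tag{20}$$

**• The addition law as a change of variables.**

In (20), introduce $g_j=w_jd_j/\tau$. The constraints on $w$, together with $s=\lambda\tau$, are precisely the equations (6). By section 2, each $g\in(0,\infty)^N$ with $\beta(z;g,\lambda)>0$ comes from exactly one pair $(w,q)$, and no other positive $g$ occurs.

At fixed $g$, the derivative of $(\sum w_j,\sum w_j\xi_j)$ with respect to $(\alpha,\kappa)$ is $-T$. At fixed $(\alpha,\kappa)$, we have $d^Ng=\tau^{-N}\det D\,d^Nw$. Hence
$$d^Ng=\tau^{-N}J\,d_xw\,d\alpha\,d\kappa=4y\,\tau^{-N}J\,d_xw\,d^2q,$$
and
$$\mathcal I[\Xi]=e^\lambda\int_{\beta>0}e^{-\sum g_j}\frac{\Xi}{4\pi\tau J}\,d^Ng .$$
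Comparing with (9) and (11), we have proved our main result. From now on, $\mathbb E$ denotes the average over independent exponential variables $g_1,\dots,g_N$ of mean one.

**Theorem 1.** *Let $H$ be any non-scalar Hermitian matrix, written in its eigenbasis, and let $\gamma,\lambda>0$. For every $z\in\mathcal S$ and every bounded measurable $f$,*
$$\sum_{M\ge0}e^{-\lambda}\frac{\lambda^M}{M!}\,\rho_M^f(z)=\mathbb E\big[f(w)\,\varrho_B(z;g,\lambda)\big],\qquad w_j=\frac{\tau g_j}{d_j},\tag{21}$$
$$\sum_{M\ge0}e^{-\lambda}\frac{\lambda^{M+1}}{(M+1)!}\,\big(O_M(z)-\rho_M(z)\big)=\mathbb E\,O_B(z;g,\lambda).\tag{22}$$

The theorem holds throughout $\mathcal S$, including the edges of the spectrum and the critical couplings. Taylor coefficients in $\lambda$ recover each fixed $M$. Formula (21) also describes the eigenvectors. Their intensities are a Lorentzian profile $\tau/d_j$ times Porter–Thomas variables $g_j$, whose joint law is reweighted by $\varrho_B$.

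## 4. Fixed number of channels

We now remove the Poisson average. Fix $\delta\in(0,1)$ and assume the following.

1. The numbers $\gamma$, $y$ and $M/N$ lie in $[\delta,1/\delta]$, and $\|H\|\le1/\delta$.
2. There are sets $I_1,I_2$, each of at least $\delta N$ indices, with $|h_i-h_j|\ge\delta$ for $i\in I_1$ and $j\in I_2$.
3. The point $z\in\mathcal S$ satisfies $\beta(z;\mathbf 1,M)\ge\delta$.

The positive constants $c,C$ depend only on $\delta$, and $N\geq C$. Note that $\tau$ is of order $1/N$.

Let $\phi(\lambda)$ be $\mathbb E\varrho_B$ with $n=M$, or $\mathbb EO_B$ with $n=M+1$. By Theorem 1, $\rho_M$ or $\omega_M$, respectively, equals
$$\mathcal D_n\phi=\frac{n!}{2\pi i}\oint_{|\lambda|=n}e^\lambda\phi(\lambda)\frac{d\lambda}{\lambda^{n+1}} .\tag{23}$$
As is usual in analytic de-Poissonization [13], we estimate $\phi$ separately near and away from the positive axis.

**• Real $\lambda$.**

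If $0<\lambda\le2n$ and $\beta>0$, then $|q|^2<s\le C$. So $\alpha$ and $\kappa$ are bounded, and $\beta\le d_j\le C$. Let $G_1,G_2$ be the sums of $g_j$ over $I_1,I_2$. The matrix $\sum_{I_1\cup I_2}g_j(1,\xi_j)^T(1,\xi_j)$ has determinant at least $\delta^2G_1G_2$ and trace at most $C(G_1+G_2)$. Hence
$$\|T^{-1}\|\le CN(G_1^{-1}+G_2^{-1}).\tag{24}$$
By (11) and (17), $0\le\varrho_B\le CN\|T^{-1}\|$. It follows that $\mathbb E\varrho_B^2\le CN^2$. We also have $O_B\le CN^2$.

Let $\mathbb D$ be the disc of radius $\varepsilon_0$ about the maximizer of $L_{\mathbf 1}$. By (8), we can choose $\varepsilon_0\le\delta/2$, depending only on $\delta$, so that $\beta\ge\delta/2$ whenever $(\alpha,\kappa)\in\mathbb D$ and $|\lambda-n|\le\varepsilon_0N$. On $\mathbb D$ we have $\delta/2\le d_j\le C$, and the bound (24) shows that the Hessian of $L_{\mathbf 1}$ is at most $-cN$. So $L_{\mathbf 1}$ drops by at least $c_1N$ from the centre to the boundary.

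The difference $L_g-L_{\mathbf 1}=\sum(g_j-1)\log d_j$ is $CN$-Lipschitz on $\mathbb D$ when $\sum g_j\le2N$. At each given point, Bernstein's inequality bounds its modulus by $c_1N/4$ outside an event of probability $2e^{-cN}$. A finite net therefore gives an event $\mathcal E$, with $\mathbb P(\mathcal E)\geq1-Ce^{-cN}$, on which $|L_g-L_{\mathbf 1}|<c_1N/2$ throughout $\mathbb D$. On $\mathcal E$, concavity places the maximizer of $L_g$ in $\mathbb D$. Hence $\beta(z;g,\lambda)>0$ there for all $|\lambda-n|\le\varepsilon_0N$.

Let $\phi_0$ be the contribution of $\mathcal E$ to $\phi$ on this interval. By (11) and (8), it is a polynomial in $\lambda$, of degree one for $\varrho_B$ and two for $O_B$. This polynomial is bounded by $CN^2$ for complex $|\lambda|\le2n$. By the Cauchy–Schwarz inequality,
$$|\phi(\lambda)-\phi_0(\lambda)|\le Ce^{-c_0N}\qquad\text{for real }\lambda,\ |\lambda-n|\le\varepsilon_0N.\tag{25}$$

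**• Complex $\lambda$ near $n$.**

Put $\chi(\lambda)=n!\,\lambda^{-n}e^\lambda(\phi-\phi_0)$. The entire function $e^\lambda\phi$ has nonnegative Taylor coefficients, so $|e^\lambda\phi(\lambda)|\le e^{|\lambda|}\phi(|\lambda|)$. By Stirling's formula,
$$|\chi|\le CN^3e^{C_1\varepsilon^2N}\qquad\text{for }|\lambda-n|\le\varepsilon N,\ \varepsilon\le\varepsilon_0 .$$
On the real diameter of this disc, (25) improves the bound by a factor $e^{-c_0N}$.

Apply the two-constants theorem in each half-disc. Seen from a point within half the radius, the diameter has harmonic measure at least $1/3$. Fix $\varepsilon$ with $C_1\varepsilon^2\le c_0/6$. Then $|\chi|\le Ce^{-cN}$ for $|\lambda-n|\le\varepsilon N/2$.

**• The rest of the circle.**

It remains to treat $\lambda=ne^{i\theta}$ with $c\le|\theta|\le\pi$. In (20), substitute $(q_1,q_2)=\sqrt s\,\eta$, with $\eta$ in the real unit disc. With $\mathbf a_j=(-\xi_j,y)$, we have
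$$d_j=|\mathbf a_j|^2+2\sqrt s\;\eta\cdot\mathbf a_j+s,\qquad \beta=s(1-|\eta|^2).$$
Both sides of (19) are now entire in $\sqrt s$, so (19) holds for complex $\lambda$.

Put $\hat d_j={\rm Re}(d_j-s)+|s|$. Then $|e^{\lambda-\sum w_jd_j/\tau}|=e^{n-\sum w_j\hat d_j/\tau}$. Direct calculation gives $|s|\sin^2(\theta/2)\le\hat d_j\le C$ and
$$\hat d_j^{\,2}-|d_j|^2=4|s|\sin^2\frac\theta2\,\big(|\mathbf a_j|^2-(\eta\cdot\mathbf a_j)^2\big)\ \ge0 .\tag{26}$$

For $i\in I_1$ and $j\in I_2$, the vectors $\mathbf a_i,\mathbf a_j$ span a parallelogram of area at least $\delta^2$. They cannot both be close to a line containing $\eta$. So the last bracket in (26) is at least $c$ either on all of $I_1$ or on all of $I_2$. Thus $|d_j|\le(1-c)\hat d_j$ for at least $\delta N$ indices, and (18) gives
$$|F|+|\beta J|\le Ce^{-cN}\prod_j\hat d_j .$$

Finally, integrate the two delta functions in $d_xw$ against one variable from $I_1$ and one from $I_2$. This gives
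$$\int d_xw\prod_j\frac{\hat d_j}{\tau}e^{-w_j\hat d_j/\tau}\le CN^2 .$$
Therefore $|e^\lambda\phi|\le Ce^{n-cN}$. The same bound holds for $e^\lambda\phi_0$, because ${\rm Re}\,\lambda\le n-cN$.

We have shown that $\chi$ is exponentially small on the whole circle, so $\mathcal D_n\phi=\mathcal D_n\phi_0+O(e^{-cN})$. The operation $\mathcal D_n$ sends $1,\lambda,\lambda^2$ to $1,n,n^2-n$. By (8), the coefficient of $\lambda^2$ in $O_B$ is $-1/4\pi y^2$. Using (25) once more, we arrive at the following.

**Theorem 2.** *Under assumptions 1–3, for $N\ge C$ and with constants depending only on $\delta$,*
$$\rho_M(z)=\mathbb E\,\varrho_B(z;g,M)+O(e^{-cN}),\tag{27}$$
$$O_M(z)-\rho_M(z)=\mathbb E\,O_B(z;g,M+1)+\frac{M+1}{4\pi y^2}+O(e^{-cN}).\tag{28}$$

## 5. Finite-size corrections

A level of multiplicity $n_a$ enters (3) only through the sum $G_a$ of its weights. This is a Gamma variable with mean and variance $n_a$. By (27), power corrections to the bulk density can therefore come only from the nonlinearity of $\varrho_B$ in the multiplicities.

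**• Two levels.**

Let the levels $\pm\epsilon$ have multiplicities $n_\pm$. Equations (6) give $\tau G_\pm/d_\pm=(\epsilon\pm x)/2\epsilon$. Hence $\alpha$ and $\kappa$ are affine in the weights:
$$\alpha=\tau(G_++G_-)-\epsilon^2+x^2,\qquad \kappa=2x+\frac{\tau G_+}{\epsilon+x}-\frac{\tau G_-}{\epsilon-x}.\tag{29}$$
By (10) and (11), so is the bulk density:
$$4\pi\varrho_B=\frac{\lambda-G_+-G_-}{y^2}+\frac{G_+}{(\epsilon+x)^2}+\frac{G_-}{(\epsilon-x)^2}+\frac2\tau\Big(\frac{\epsilon^2-x^2}{y^2}-1\Big).\tag{30}$$
Under assumptions 1–3, the event $\beta\le0$ is exponentially unlikely. By Cauchy–Schwarz, we may therefore average the polynomials (30) and (8) over all $g$. The average in (27) then simply replaces $G_\pm$ by $n_\pm$.

For the Petermann factor, (8) and (29) give
$$\frac{4}{\tau^2}\big[\mathbb E\beta(z;g,M+1)-\beta(z;\mathbf 1,M+1)\big]=-\frac{n_+}{(\epsilon+x)^2}-\frac{n_-}{(\epsilon-x)^2}-\frac N{y^2},$$
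$$\frac{4}{\tau^2}\big[\beta(z;\mathbf 1,M+1)-\beta(z;\mathbf 1,M)\big]=\frac{2(N-M)-1}{y^2}-\frac2\tau\Big(\frac{\epsilon^2-x^2}{y^2}-1\Big).$$
These two expressions and $(M+1)/y^2$ add up to $-4\pi\varrho_B(z;\mathbf 1,M)$. In (28), this cancels the term $-\rho_M$ on the left.

**Theorem 3.** *Let $H$ have two levels $\pm\epsilon$, with multiplicities $n_\pm$. Under assumptions 1–3, for $N\ge C$,*
$$\rho_M(z)=\frac1{4\pi}\Big[\frac{M-N}{y^2}+\frac{n_+}{(\epsilon+x)^2}+\frac{n_-}{(\epsilon-x)^2}+\frac{2N}{\gamma y}\Big(\frac{\epsilon^2-x^2}{y^2}-1\Big)\Big]+O(e^{-cN}),\tag{31}$$
$$O_M(z)=\frac{N^2}{\pi\gamma^2y^2}\,\beta(z;\mathbf 1,M)+O(e^{-cN}).\tag{32}$$

For $n_\pm=N/2$, the main term of (31) is $N$ times the density of [3], with $y$ replaced by $-y$. The curve $\beta=0$ is the boundary found there. Equation (32) is the rule of [5], which in this model holds to all orders in $1/N$.

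**• Three or more levels.**

Fix $\gamma$, $m=M/N$, levels $\epsilon_1<\dots<\epsilon_r$ and fractions $\nu_a=n_a/N>0$. The bulk $\{\beta(z;\mathbf 1,M)>0\}$ is then independent of $N$, and each of its points satisfies assumptions 1–3 for some $\delta$.

Write $\Psi=N\psi(z;G/N)$, and let $\partial_a=\partial/\partial\nu_a$. The $l$-th cumulant of $G_a/N$ is $(l-1)!\,\nu_aN^{1-l}$. Values of $G/N$ outside a small neighbourhood of $\nu$ contribute $O(e^{-cN})$ to (27). Taylor expansion therefore gives
$$\rho_M=\varrho_B(z;\mathbf 1,M)+\frac{\Delta}{4\pi}\Big[\frac12\sum_a\nu_a\partial_a^2\psi+\frac1N\Big(\frac13\sum_a\nu_a\partial_a^3\psi+\frac18\sum_{a,b}\nu_a\nu_b\partial_a^2\partial_b^2\psi\Big)\Big]+O(N^{-2}).\tag{33}$$

Define
$$\mathbf v_a=\frac{(1,\xi_a)^T}{d_a},\qquad S=\sum_a\nu_a\mathbf v_a\mathbf v_a^T,\qquad \Pi_{ab}=\mathbf v_a^TS^{-1}\mathbf v_b .$$
We have $\partial_a\psi=\log d_a$, and differentiating (6) gives $\partial_b\log d_a=\Pi_{ab}$. Thus
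$$\sum_a\nu_a\partial_a^2\psi={\rm tr}\,S^{-1}S=2 ,\tag{34}$$
and the first correction in (33) vanishes for every $r$.

Applying $\sum_b\nu_b\partial_b^2$ to (34) shows that the double sum in (33) equals $-2\sum_a\nu_a\partial_a^3\psi$. The coefficient of $1/N$ inside the square bracket is therefore $\Theta/12$, where $\Theta=\sum_a\nu_a\partial_a\Pi_{aa}$. Since $\partial_a\mathbf v_b=-\Pi_{ab}\mathbf v_b$,
$$\Theta=2\sum_{a,b}\nu_a\nu_b\Pi_{ab}^3-3\sum_a\nu_a\Pi_{aa}^2 .\tag{35}$$
The same combination of moments occurs in the Bartlett correction of empirical likelihood [14].

The function $\Theta$ is real-analytic on the connected set $\mathcal S$. To show that it is not harmonic for $r\ge3$, we examine it for $\epsilon_1<x<\epsilon_2$ and $y\to0$.

Let $\ell_1,\ell_2$ be the affine functions with $\ell_a(\epsilon_b)=\delta_{ab}$ for $a,b\le2$. Then $d(h)=(h-\epsilon_1)(h-\epsilon_2)+d_1\ell_1(h)+d_2\ell_2(h)$. With $d_a=\gamma y\,t_a$ for $a=1,2$, equations (6) become
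$$\frac{\nu_a}{t_a}+\gamma y\sum_{b\ge3}\frac{\nu_b\ell_a(\epsilon_b)}{d_b}=\ell_a(x),\qquad a=1,2 .$$
By the implicit function theorem, $t_a$ extends analytically across $y=0$, where it equals $\nu_a/\ell_a(x)$.

An invertible linear map applied to all the $\mathbf v_b$ does not change $\Pi$. We may therefore use $\mathbf v_b=(d_1\ell_1(\epsilon_b),d_2\ell_2(\epsilon_b))^T/d_b$. Then $\mathbf v_1,\mathbf v_2$ are the coordinate vectors, the other $\mathbf v_b$ are $O(y)$, and $S={\rm diag}(\nu_1,\nu_2)+O(y^2)$. So $\Pi$ is analytic across $y=0$. For $b\ge3$,
$$\Pi_{1b}=\frac{-\gamma y}{(\epsilon_2-x)(\epsilon_b-\epsilon_1)}+O(y^2),\qquad \Pi_{2b}=\frac{\gamma y}{(x-\epsilon_1)(\epsilon_b-\epsilon_2)}+O(y^2).$$
Also $\Pi_{aa}=1/\nu_a+O(y^2)$ for $a\le2$, while $\Pi_{12}$ and the $\Pi_{bb'}$ with $b,b'\geq3$ are $O(y^2)$.

The polynomial $2\nu_a^2\Pi_{aa}^3-3\nu_a\Pi_{aa}^2$ is stationary at $\Pi_{aa}=1/\nu_a$. Consequently
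$$\Theta=-\frac1{\nu_1}-\frac1{\nu_2}+4\gamma^3y^3\sum_{b\ge3}\nu_b\Big[\frac{\nu_2}{(x-\epsilon_1)^3(\epsilon_b-\epsilon_2)^3}-\frac{\nu_1}{(\epsilon_2-x)^3(\epsilon_b-\epsilon_1)^3}\Big]+O(y^4).$$
The sum is positive for $x$ near $\epsilon_1$, so $\Delta\Theta>0$ there for small $y$. A real-analytic function that is not identically zero on a connected open set vanishes only on a set of measure zero. This proves the converse of Theorem 3.

**Theorem 4.** *Fix $\gamma$, $m>0$ and $r\ge3$ distinct levels with fractions $\nu_a>0$. Let $N\to\infty$ with $M=mN$ and $n_a=\nu_aN$ integers. At every bulk point,*
$$\rho_M(z)=\varrho_B(z;\mathbf 1,M)+\frac{\Delta\Theta(z)}{48\pi N}+O(N^{-2}),\tag{36}$$
*where the main term is of order $N$ and $\Theta$ is given by (35). The coefficient $\Delta\Theta$ is nonzero at almost every bulk point.*

## 6. Conclusions

For a deterministic system coupled to complex Gaussian channels, the addition law is an exact change of variables in the finite-$N$ count of eigenvectors. Solving it for all level weights determines the mean density, the eigenvector intensities and the mean Petermann factor at every $N$ and $M$.

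For two levels, the solution for the density is affine in the weights, so their fluctuations average out. The bulk density of [3] is then correct up to exponentially small terms. A third macroscopically degenerate level destroys this property at relative order $N^{-2}$.

The estimates at fixed $M$ do not cover the edges of the spectrum, although Theorem 1 holds there. We have not treated real couplings or correlations between several resonances, and we do not know whether they obey similar identities.

## References

[1] A. Zee, Nucl. Phys. B 474 (1996) 726.

[2] R. A. Janik, M. A. Nowak, G. Papp, J. Wambach and I. Zahed, Phys. Rev. E 55 (1997) 4100.

[3] E. Gudowska-Nowak, G. Papp and J. Brickmann, *Two-level system with noise: Blue's function approach*, Chem. Phys. 220 (1997) 125.

[4] F. Lehner, A. Nica, K. Szpojankowski and P. Zhong, *On the Brown measure of $x+iy$, with $x,y$ selfadjoint and $y$ free Poisson*, arXiv:2512.23528.

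[5] R. A. Janik, W. Nörenberg, M. A. Nowak, G. Papp and I. Zahed, *Correlations of eigenvectors for non-Hermitian random-matrix models*, arXiv:cond-mat/9902314.

[6] Y. V. Fyodorov and B. A. Khoruzhenko, *Systematic analytical approach to correlation functions of resonances in quantum chaotic scattering*, arXiv:cond-mat/9903043.

[7] S. Hikami and R. Pnini, J. Phys. A 31 (1998) L587.

[8] J. Grela and T. Guhr, *Exact spectral densities of complex noise-plus-structure random matrices*, arXiv:1605.01159.

[9] Y. V. Fyodorov, *Kac-Rice inspired approach to non-Hermitian random matrices*, arXiv:2506.21058.

[10] J. Ginibre, J. Math. Phys. 6 (1965) 440; J. T. Chalker and B. Mehlig, Phys. Rev. Lett. 81 (1998) 3367.

[11] F. Benaych-Georges, Ann. Probab. 33 (2005) 1134; T. Cabanal-Duvillard, Electron. J. Probab. 10 (2005) 632.

[12] A. Edelman, E. Kostlan and M. Shub, J. Amer. Math. Soc. 7 (1994) 247.

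[13] P. Jacquet and W. Szpankowski, Theoret. Comput. Sci. 201 (1998) 1.

[14] T. DiCiccio, P. Hall and J. Romano, Ann. Statist. 19 (1991) 1053.
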